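\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theo}{Theorem}[section]
\newtheorem{propo}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defini}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\title{Independence properties of the Matsumoto--Yor type\\ for arbitrary continuous functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be independent positive random variables, let $0<M\le\infty$, and let $f$ and $g$ be continuous real functions on $(0,M)$. We find all cases in which, conditionally on $X+Y<M$, the variable $g(X)-f(X+Y)$ is non-constant and independent of $X+Y$. The functions are not assumed to be monotone, injective or differentiable, and no densities or moments are assumed. We prove that $f$ is monotone and that $g-f$ is constant on the support of $X$ in $(0,M)$. Moreover, either $Y$ has a density of exponential form on $(0,M)$, or $f$ and the two laws belong to an explicit rational, hyperbolic or trigonometric family. The case $M=\infty$, with $f=g$ a decreasing bijection of $(0,\infty)$, answers without restriction a question of Koudou and Vallois. The theorem fails if continuity is replaced by Borel measurability.
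\end{abstract}

\section{Introduction}

Several classical laws are characterized by the independence of a sum $X+Y$ and a second statistic, where $X$ and $Y$ are independent positive random variables. The best known example is the theorem of Lukacs \cite{Luk}, in which the statistic is $X/(X+Y)$ and the laws are gamma.

\textbf{(1)} Suppose that $X$ and $Y$ have the generalized inverse Gaussian and gamma densities
\[
p_X(x)\propto x^{-b-1}\e^{-\theta x-\eta/x},\qquad p_Y(y)\propto y^{b-1}\e^{-\theta y}\qquad(b,\theta,\eta>0).
\]
The \emph{Matsumoto--Yor property} \cite{MY,LW} says that, for $f(x)=1/x$, the variables
\begin{equation}\label{uv}
U=f(X+Y),\qquad V=f(X)-f(X+Y)
\end{equation}
are independent. Letac and Weso{\l}owski \cite{LW} showed that no other non-Dirac laws have this property.

\textbf{(2)} Koudou and Vallois \cite{KV12} made the function one of the unknowns. They asked for all decreasing bijections $f$ of $(0,\infty)$, and all laws of $X$ and $Y$, for which the variables \eqref{uv} are independent; $f$ is then called an \emph{LWMY function with respect to} $(X,Y)$. They left the general question open and worked under three hypotheses: the densities exist and are positive and twice differentiable, $f$ is three times differentiable, and $1/f'$ is the sum of a power series on $(0,\infty)$. Their main theorem lists four classes $\mathcal F_1,\dots,\mathcal F_4$. These consist of the functions $c_1h(c_2x)$, $c_1,c_2>0$, where $h(x)$ is respectively
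\begin{equation}\label{four}
\frac1x,\qquad \frac1{\e^x-1},\qquad \log\Bigl(1+\frac1x\Bigr),\qquad \log\Bigl(1+\frac{\delta}{\e^x-1}\Bigr)\quad(\delta>0).
\end{equation}

\textbf{(3)} Later work went in two directions.

\textbf{(a)} For a \emph{given} function in the list \eqref{four}, the hypotheses on the laws were weakened in \cite{KV11}. They were then removed by Piliszek and Weso{\l}owski \cite{PW} for $\mathcal F_2$ and $\mathcal F_3$, and by Ko{\l}odziejek, Letac, Piccioni and Weso{\l}owski \cite[Corollary 3.4]{KLPW} for $\mathcal F_4$; the case $\delta=1$ goes back to \cite{SW}. These proofs depend on the algebraic form of the map.

\textbf{(b)} Sasada and Uozumi \cite{SU} derived the four classes from quadrirational Yang--Baxter maps. Gyotoku \cite{Gyo} applied web geometry to real-analytic diffeomorphisms and positive continuous densities. His Example 15 treats maps $(\phi(x+y),\psi(x)-\phi(x+y))$ with bijective $\phi$ and $\psi$, and shows that they all preserve a two-parameter family of product measures whose second factor is exponential. This family is missing from \cite{KV12}; see Remark \ref{omission}.

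\medskip
In this paper we solve a problem which contains that of Koudou and Vallois and is wider in two respects.

First, we consider $V=g(X)-f(X+Y)$ for two unrelated continuous functions, and ask that $V$ be independent of $X+Y$. Neither function is assumed to be monotone or injective. Thus $V$ has no prescribed sign, $(X,Y)$ need not be a function of $(X+Y,V)$, and there is no change of variables from which to start. (For invertible $g$, the question is whether an additive noise model can be reversed. For smooth functions and densities this has been studied in causal inference \cite{ZH}.)

Second, we require the independence only conditionally on $X+Y<M$, where $M$ may be arbitrarily small.

Theorem \ref{main} gives all solutions with non-constant $V$, with no regularity assumption on the laws. For $M=\infty$ it yields the complete answer to the question of \cite{KV12} (Theorem \ref{lwmy}). For $M<\infty$ further functions occur, such as $\cot x$. Some solutions are singular, so smoothness cannot be proved in all cases; we show that it can fail only in the exponential case.

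The proof has three main steps. Conditioning on large values of $g(X)$ shows that $f$ is, up to an affine map, the log-likelihood ratio of $Y$ with respect to $X+Y$, and this leads to monotonicity. Adding two independent copies of $X$ to $Y$ in either order gives an identity for the law of $V$, from which we deduce that this law has a smooth density. The remaining functional equation can then be differentiated. Some of the devices are borrowed. The limit arguments in Lemmas \ref{ratio} and \ref{smoothB} follow those of Karamata and de Haan \cite{BGT}. The exchange of two steps of a random walk is familiar from proofs of the Choquet--Deny theorem. Smoothing a functional equation by integration is standard and was used for this problem in \cite{KV11}.

The results are stated in Section \ref{sec2}. Section \ref{sec3} proves monotonicity and settles the exponential case. Section \ref{sec4} concerns the law of $V$, and Section \ref{sec5} completes the proof of the main theorem. A counterexample for Borel functions is constructed in the Appendix.

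\section{Main results}\label{sec2}

Throughout, $X$ and $Y$ are independent random variables with values in $(0,\infty)$, $S=X+Y$, and $M\in(0,\infty]$ satisfies $P(S<M)>0$. We write $\mu,\nu,\lambda$ for the restrictions to $(0,M)$ of the laws of $X,Y,S$. The symbol $\propto$ means equality up to a positive constant factor.

\begin{defini}
Let $f,g\colon(0,M)\to\R$ be Borel functions, and put
\[
V=g(X)-f(S)\qquad\text{on }\{S<M\}.
\]
We call $(f,g)$ an \emph{LWMY pair on $(0,M)$ with respect to $(X,Y)$} if, conditionally on $S<M$, the variable $V$ is independent of $S$ and is not almost surely constant. The conditional law of $V$ is denoted by $\rho$.
\end{defini}

This property is unchanged if $(f,g)$ is replaced by $(-f,-g)$, or if constants are added to $f$ and $g$.

For $k\in\R$, let $\sigma$ be the solution of $\sigma''=k\sigma$, $\sigma(0)=0$, $\sigma'(0)=1$. Thus
\[
\sigma(x)=\frac{\sinh(\sqrt k\,x)}{\sqrt k},\qquad \sigma(x)=x,\qquad \sigma(x)=\frac{\sin(\sqrt{-k}\,x)}{\sqrt{-k}}
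\]
for $k>0$, $k=0$ and $k<0$, respectively. For $\beta\ge0$ and $\gamma\in\R$, put $\omega=\beta\sigma'+\gamma\sigma$. We call $(k,\beta,\gamma)$ \emph{admissible} if $\sigma$ and $\omega$ are positive on $(0,M)$. In that case we define
\begin{equation}\label{deff}
f_{k,\beta,\gamma}=\frac1\beta\log\frac{\omega}{\sigma}\quad(\beta>0),\qquad f_{k,0,\gamma}=\frac{\sigma'}{\gamma\sigma}.
\end{equation}
Since $\sigma'^2-k\sigma^2=1$, in both cases $f_{k,\beta,\gamma}'=-1/(\sigma\omega)$, and so $f_{k,\beta,\gamma}(0_+)=\infty$. Finally, let
\[
\ell_\beta(v)=\frac{1-\e^{-\beta v}}{\beta}\quad(\beta>0),\qquad \ell_0(v)=v.
\]
If $f$ is continuous and non-increasing, $|\dd f|$ denotes the Stieltjes measure of $-f$.

\begin{theo}\label{main}
Let $f,g\colon(0,M)\to\R$ be continuous.

\textup{(1)} The pair $(f,g)$ is an LWMY pair on $(0,M)$ with respect to $(X,Y)$ if and only if $g-f$ is equal to a constant $v_0$ on the support of $\mu$ in $(0,M)$ and, possibly after replacing $(f,g)$ by $(-f,-g)$, one of the following holds for some $\eta>0$ and $\theta\in\R$.
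\begin{itemize}
\item[\textup{(E)}] The function $f$ is non-increasing, $f(0_+)=\infty$, and
\[
\mu(\dd x)\propto\e^{-\theta x-\eta f(x)}\,|\dd f|(\dd x),\qquad \nu(\dd y)\propto\e^{-\theta y}\,\dd y.
\]
\item[\textup{(P)}] The function $f-f_{k,\beta,\gamma}$ is constant for an admissible triple $(k,\beta,\gamma)$ and, for some $b>0$, $b\neq1$,
\[
\mu(\dd x)\propto\frac{\e^{-\theta x-\eta f(x)}}{\sigma(x)\,\omega(x)^{b}}\,\dd x,\qquad \nu(\dd y)\propto\sigma(y)^{b-1}\e^{-\theta y}\,\dd y.
\]
\end{itemize}

\textup{(2)} With this choice of sign, and with $g$ normalized so that $v_0=0$, we have in case \textup{(P)}
\begin{equation}\label{lawsSV}
\lambda(\dd s)\propto\sigma(s)^{b-1}\e^{-\theta s-\eta f(s)}\,\dd s,\qquad
\rho(\dd v)\propto\ell_\beta(v)^{b-1}\e^{-\eta v}\mathbf 1_{\{v>0\}}\,\dd v.
\end{equation}
In case \textup{(E)} the same formulas hold without the factors of exponent $b-1$.
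\end{theo}

\begin{rem}
(1) The only further constraint on the parameters is that $\mu$ and $\nu$ be finite. The laws of $X$ and $Y$ on $[M,\infty)$ play no role.

(2) In case (E), $f$ may be singular or have intervals of constancy, and $X$ need not have a density.

(3) In both cases $\eta f-\log(\dd\nu/\dd\lambda)$ is constant. The laws of $X$ and $Y$ therefore determine $f$ up to an affine transformation of its values.
\end{rem}

The hypothesis of continuity cannot simply be dropped, even when $f=g$.

\begin{propo}\label{borel}
There exist a Borel function $f\colon(0,\infty)\to\R$ and independent positive variables $X,Y$ such that $(f,f)$ is an LWMY pair on $(0,\infty)$ with respect to $(X,Y)$ and the law of $Y$ is singular.
\end{propo}

\subsection{The case $M=\infty$}

Admissibility now forces $k\ge0$. Put $\alpha=2\sqrt k$, $\gamma_0=\gamma+\alpha\beta/2$ and $e_\alpha(x)=(\e^{\alpha x}-1)/\alpha$, with $e_0(x)=x$. Then
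\[
\sigma(x)=\e^{-\alpha x/2}e_\alpha(x),\qquad \omega(x)=\e^{-\alpha x/2}\bigl(\beta+\gamma_0e_\alpha(x)\bigr).
\]
So the triple is admissible exactly when $\gamma_0\ge0$ and $(\beta,\gamma_0)\ne(0,0)$. Up to additive constants, the functions in (P) are
\begin{equation}\label{global}
\frac1{\gamma_0e_\alpha}\quad(\beta=0),\qquad
\frac1\beta\log\Bigl(1+\frac\beta{\gamma_0e_\alpha}\Bigr)\quad(\beta,\gamma_0>0),\qquad
-\frac1\beta\log e_\alpha\quad(\gamma_0=0).
\end{equation}
According as $\alpha=0$ or $\alpha>0$, the first formula describes $\mathcal F_1$ or $\mathcal F_2$, and the second describes $\mathcal F_3$ or $\mathcal F_4$. The third gives functions which are unbounded below. It corresponds to the Lukacs property for $\alpha=0$, and to the property of beta laws in \cite{SW} for $\alpha>0$.

\begin{theo}\label{lwmy}
Let $f$ be any decreasing bijection of $(0,\infty)$, and suppose that $Y$ is not almost surely constant. The variables \eqref{uv} are independent if and only if one of the following holds, with $M=\infty$:
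\begin{itemize}
\item[\textup{(a)}] the laws of $X$ and $Y$ are as in \textup{(E)}, with $\theta,\eta>0$;
\item[\textup{(b)}] $f\in\mathcal F_1\cup\dots\cup\mathcal F_4$, and \textup{(P)} holds with $\eta>0$ and $\theta>(b-1)\sqrt k$.
\end{itemize}
In particular, every decreasing bijection of $(0,\infty)$ is an LWMY function. The four classes consist of those for which $Y$ can be chosen neither constant nor exponential.
\end{theo}

\begin{proof}
The function $f$ is a homeomorphism, so $U$ and $S$ generate the same $\sigma$-field. If $V$ were constant, $Y$ would be a function of $X$, hence constant. Theorem \ref{main} therefore applies with $g=f$, and no change of sign occurs. In case (P), the condition $f(\infty)=0$ excludes the third formula in \eqref{global} and makes the additive constant zero in the other two. The inequalities on $\theta$ are the conditions for $\nu$ to be finite, and they imply that $\mu$ is finite.
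\end{proof}

\begin{rem}\label{omission}
Theorem 2.2 of \cite{KV12} has to be read with exponential $Y$ excluded. Indeed, $f(x)=x^{-2}$ and the laws in (a) satisfy all of its smoothness hypotheses. The case is lost in Lemma 3.4 of that paper, where one divides by $(\log p_Y)''$. For real-analytic maps, the measures in (E) are those found by Gyotoku \cite[Example 15]{Gyo}.
\end{rem}

\subsection{The case $M<\infty$}

Negative values of $k$ are now allowed. For example, let $M<\pi$, $b,\eta>0$ and $\theta\in\R$, and let $X$ and $Y$ have densities on $(0,M)$ proportional to
\[
(\sin x)^{-b-1}\e^{-\theta x-\eta\cot x}\qquad\text{and}\qquad(\sin y)^{b-1}\e^{-\theta y}.
\]
Conditionally on $X+Y<M$, the variable $\cot X-\cot(X+Y)$ is independent of $X+Y$ and has the gamma law with shape $b$ and rate $\eta$. This is the triple $(-1,0,1)$. The triple $(-1,\sin\delta,\cos\delta)$, with $0<\delta<\pi-M$, gives a multiple of $\log(\sin(x+\delta)/\sin x)$. Thus independence below a finite level is strictly weaker than independence, but outside case (E) it still leaves only finitely many parameters for $f$, $\mu$ and $\nu$.

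\section{Monotonicity and the exponential case}\label{sec3}

In this section $(f,g)$ is a continuous LWMY pair. The independence of $S$ and $V$ means that, for every Borel function $\Phi\ge0$,
\begin{equation}\label{basic}
\iint_{x+y<M}\Phi\bigl(g(x),x+y\bigr)\,\mu(\dd x)\nu(\dd y)=\iint\Phi\bigl(f(s)+v,s\bigr)\,\rho(\dd v)\lambda(\dd s).
\end{equation}
We write $\tau(\varphi)=\int\varphi\,\dd\tau$, and supports are taken in $\R$. We shall twice use Titchmarsh's theorem \cite[Theorem 4.3.3]{Hor}: if $\tau_1,\tau_2$ are non-zero complex measures on $\R$ with compact support, then $\tau_1*\tau_2\neq0$ and
\[
\min\supp(\tau_1*\tau_2)=\min\supp\tau_1+\min\supp\tau_2,
\]
and the same formula holds for the maxima.

\begin{lemma}\label{unbounded}
The support of $\rho$ is unbounded.
\end{lemma}

\begin{proof}
Suppose that it is bounded. Then $z\mapsto\int\e^{zv}\rho(\dd v)$ is an entire function of exponential type. If it had no zero, Hadamard's factorization theorem would make it equal to $\e^{cz}$, and $\rho$ would be a Dirac measure. So it has a zero $z_0\in\mathbb C$.

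Choose a compact set $K\subset(0,M)$ with $\nu(K)>0$. For $\mu$-almost every small $x$ there is $y\in K$ with $g(x)-f(x+y)\in\supp\rho$. Hence $g$ is $\mu$-essentially bounded near $0$, and therefore on $(0,M')$ for each $M'<M$.

Take $M'<M$ with $\lambda((0,M'))>0$. Let $\tau_1$ and $\tau_2$ be the restrictions to $(0,M')$ of $\e^{z_0g}\mu$ and $\nu$. These are finite measures, and the minima of their supports have sum less than $M'$. Apply \eqref{basic} to $\Phi(u,s)=\e^{z_0u}\chi(s)$ with $\chi\in C_c((0,M'))$; both integrands are essentially bounded. The right-hand side is zero. Thus $\tau_1*\tau_2$ vanishes on $(0,M')$, and hence on $(-\infty,M')$. This contradicts Titchmarsh's theorem.
\end{proof}

Replacing $(f,g)$ by $(-f,-g)$ if necessary, we assume from now on that
\[
T(t):=\rho((t,\infty))>0\qquad\text{for all }t\in\R.
\]
Fix $M_0<M$ with $\lambda((0,M_0))>0$, and let $\mu_t$ be the restriction of $\mu$ to $\{x<M_0:g(x)>t\}$. The function $g$ is bounded on compact subsets of $(0,M)$. So \eqref{basic}, with $\Phi(u,s)=\mathbf 1_{\{u>t\}}\chi(s)$, shows that for each $M'<M$ and all large $t$,
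\begin{equation}\label{tail}
(\mu_t*\nu)(\dd s)=T\bigl(t-f(s)\bigr)\,\lambda(\dd s)\qquad\text{on }(0,M').
\end{equation}
In particular the total mass $|\mu_t|$ is positive, and $d_t:=\max\supp\mu_t$ satisfies $d_t>0$ and $d_t\to0$ as $t\to\infty$.

\begin{lemma}\label{ratio}
The measures $\nu$ and $\lambda$ charge every open subinterval of $(0,M)$, the function $f$ is unbounded above near $0$, and there are $C,\eta>0$ such that
\begin{equation}\label{lr}
\nu=C\e^{\eta f}\lambda.
\end{equation}
\end{lemma}

\begin{proof}
Let $y_0=\min\supp\nu$. By \eqref{tail} and the positivity of $T$, a point of $\supp\lambda\cap(0,M)$ lies within $d_t$ of $\supp\nu$ for all large $t$, so it belongs to $\supp\nu$. On the other hand, if $y\in\supp\nu$ and $y+d_t<M$, then $y+d_t\in\supp\lambda$. Thus both supports contain all the points $y_0+nd_t<M$, $n\ge1$. Since $d_t\to0$, they contain $(y_0,M)$.

Put $K_t(z)=T(t-z)/|\mu_t|$. This is a non-decreasing function of $z$. As $\mu_t/|\mu_t|$ converges weakly to the Dirac measure at $0$, \eqref{tail} gives
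\begin{equation}\label{limit}
\lim_{t\to\infty}\int\chi(s)K_t\bigl(f(s)\bigr)\,\lambda(\dd s)=\nu(\chi),\qquad\chi\in C_c((0,M)).
\end{equation}
We first prove \eqref{lr} with some $\eta\ge0$. If $f$ is constant on $(y_0,M)$, this follows at once from \eqref{limit}, with $\eta=0$.

Otherwise, let $I\ne\emptyset$ be the interior of the interval $f((y_0,M))$, and let $z\in I$. Use in \eqref{limit} non-zero functions $\chi\ge0$ supported in $(y_0,M)\cap\{f<z\}$ and in $(y_0,M)\cap\{f>z\}$. This yields
\[
0<\liminf_{t\to\infty}K_t(z)\le\limsup_{t\to\infty}K_t(z)<\infty.
\]
By Helly's theorem, every sequence $t_n\to\infty$ has a subsequence along which $K_t$ converges on $I$ to a finite, positive, non-decreasing function $K$. By dominated convergence, $\nu=K(f)\lambda$ on the open set $(y_0,M)\cap f^{-1}(I)$. The image of $\lambda$ under $f$ charges every open subinterval of $I$. So any two such limits $K$ agree on a dense subset of $I$, and hence at all continuity points of either one. It follows that $K_t(z)$ has a limit in $(0,\infty)$ for all $z\in I$ outside a countable set.

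Consider the set of $z\in\R$ for which $T(t-z)/T(t)$ has a limit in $(0,\infty)$. It is an additive group. It contains the differences of the points just found, hence a neighbourhood of $0$, and so it is $\R$. The logarithm of the limit is additive and non-decreasing in $z$, so the limit is $\e^{\eta z}$ with $\eta\ge0$. Consequently, for some $C>0$, we have $K_t(z)\to C\e^{\eta z}$ for all real $z$. Dominated convergence in \eqref{limit} gives \eqref{lr}.

Finally, for small $\varepsilon>0$,
\[
0<\lambda((0,y_0+\varepsilon])\le\mu((0,\varepsilon])\,\nu((0,y_0+\varepsilon]),
\]
and $\mu((0,\varepsilon])\to0$ as $\varepsilon\to0$. By \eqref{lr}, the function $\e^{\eta f}$ is therefore unbounded on every interval $(y_0,y_0+\varepsilon]$. Since $f$ is continuous, this forces $\eta>0$ and $y_0=0$, and $f$ is unbounded above near $0$.
\end{proof}

\begin{lemma}\label{monotone}
The support of $\rho$ has a finite minimum $v_0$. The function $f$ is non-increasing and $f(0_+)=\infty$. Every point $s$ of
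\[
\mathcal L=\{s\in(0,M): f(x)>f(s)\text{ for all }x\in(0,s)\}
\]
belongs to $\supp\mu$ and satisfies $g(s)=f(s)+v_0$.
\end{lemma}

\begin{proof}
If $\supp\rho$ were unbounded below, Lemma \ref{ratio} would also apply to $(-f,-g)$ and give $\nu=C'\e^{-\eta'f}\lambda$ with $\eta'>0$. Together with \eqref{lr}, this would make $f$ constant, which it is not. So $v_0$ is finite. Subtracting it from $g$, we may suppose that $v_0=0$.

Let $\Sigma=\supp\mu\cap(0,M)$. We have $g(x)\ge f(x+y)$ for $\mu\otimes\nu$-almost all $(x,y)$ with $x+y<M$. By continuity and Lemma \ref{ratio},
\begin{equation}\label{ineq}
g(x)\ge f(s)\qquad(x\in\Sigma,\ x\le s<M).
\end{equation}
So $\underline g(s):=\inf\{g(x):x\in\Sigma,\ x<s\}$ satisfies $\underline g\ge f$.

Let $0<s<s'<M$ and $\varepsilon>0$. By independence, the event $\{S<s',\ f(S)<f(s)+\varepsilon,\ V<\varepsilon\}$ has positive probability. On it, $X<s'$ and $g(X)<f(s)+2\varepsilon$. Hence
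\[
f(s')\le\underline g(s')\le f(s).
\]
Thus $f$ is non-increasing, and $f(0_+)=\infty$ by Lemma \ref{ratio}. Letting $s\uparrow s'$ gives $\underline g=f$.

Now let $s\in\mathcal L$, and take $x_n\in\Sigma\cap(0,s)$ with $g(x_n)\to f(s)$. By \eqref{ineq}, $f(s)\le f(x_n)\le g(x_n)$, so $f(x_n)\to f(s)$. Since $f$ is non-increasing and $s\in\mathcal L$, this implies $x_n\to s$. Therefore $s\in\Sigma$ and $g(s)=f(s)$.
\end{proof}

From now on $g$ is normalized so that $v_0=0$, and $\rho$, $T$, $\mu_t$ refer to this normalization. Put $R(t)=\e^{\eta t}T(t)$. By \eqref{tail} and \eqref{lr}, for each $M'<M$ and all large $t$,
\begin{equation}\label{tail2}
(\mu_t*\nu)(\dd s)=C^{-1}\e^{-\eta t}R\bigl(t-f(s)\bigr)\,\nu(\dd s)\qquad\text{on }(0,M').
\end{equation}

\begin{lemma}\label{expo}
Suppose that $R$ is constant near $+\infty$, or that $f$ is constant on some non-empty open interval. Then \textup{(E)} holds, and $g=f$ on $\supp\mu\cap(0,M)$.
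\end{lemma}

\begin{proof}
\emph{Step 1.} Let $J$ be an open interval with compact closure in $(0,M)$. Suppose that, for all large $t$, there is a constant $c_t$ with $\mu_t*\nu=c_t\nu$ on $J$. Put $\varepsilon_t=\int x\,\mu_t(\dd x)>0$. For $\varphi\in C_c^\infty(J)$, Taylor's formula and $d_t\to0$ give
\[
\frac{c_t-|\mu_t|}{\varepsilon_t}\,\nu(\varphi)=\frac1{\varepsilon_t}\iint\bigl[\varphi(x+y)-\varphi(y)\bigr]\mu_t(\dd x)\nu(\dd y)\longrightarrow\nu(\varphi').
\]
So there is $\theta\in\R$ with $\nu(\varphi')=\theta\nu(\varphi)$ for all such $\varphi$. This means that $\nu(\dd s)=c\,\e^{-\theta s}\dd s$ on $J$, with $c>0$.

\emph{Step 2.} Suppose that $R$ is constant near $+\infty$. By \eqref{tail2}, Step 1 applies to every $J$, so $\nu(\dd s)=c\,\e^{-\theta s}\dd s$ on $(0,M)$. Then $\lambda$ has density $c\,\e^{-\theta s}\int_{(0,s]}\e^{\theta x}\mu(\dd x)$, and \eqref{lr} becomes
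\[
\int_{(0,s]}\e^{\theta x}\mu(\dd x)=C^{-1}\e^{-\eta f(s)}.
\]
This holds for almost every $s$, and so for every $s$ by right-continuity. Hence $\mu\propto\e^{-\theta x-\eta f}|\dd f|$, which is (E). The complement of $\mathcal L$ is a countable union of intervals on which $f$ is constant, so it is $\mu$-null. By Lemma \ref{monotone} and continuity, $g=f$ on $\supp\mu\cap(0,M)$.

\emph{Step 3.} Suppose that $f$ is constant on $J=(s_0,s_1)$, where $s_0<s_1<M$. Take $s_0$ as small as possible. Then $s_0>0$ and $f>f(s_0)$ on $(0,s_0)$. By \eqref{tail2} and Step 1, $\nu(\dd s)=c\,\e^{-\theta s}\dd s$ on $J$.

Let $\tau$ be the restriction of $\nu(\dd s)-c\,\e^{-\theta s}\dd s$ to $(s_0/2,s_1)$, so that $\supp\tau\subset[s_0/2,s_0]$. Take a large $t$ with $d_t<\min(s_0/2,s_1-s_0)$. On $J$, the measure $\mu_t*\tau$ is a constant multiple of $\e^{-\theta s}\dd s$. It vanishes on $(s_0+d_t,s_1)$, and hence on all of $J$. If $s_0$ belonged to $\supp\tau$, Titchmarsh's theorem would put the point $s_0+d_t\in J$ in the support of $\mu_t*\tau$. So $s_0\notin\supp\tau$, and $\nu(\dd s)=c\,\e^{-\theta s}\dd s$ on $(s_0-2\varepsilon,s_1)$ for some $\varepsilon>0$.

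For all large $t$, the measure $\mu_t*\nu$ is then a multiple of $\nu$ on $(s_0-\varepsilon,s_0)$. By \eqref{tail2}, $R(t-f(s))$ is almost everywhere constant on this interval. Since $f$ is continuous and $R$ is right-continuous, $R$ is constant on $(t-f(s_0-\varepsilon),\,t-f(s_0))$. These intervals have a fixed positive length, so $R$ is constant near $+\infty$, and Step 2 applies.
\end{proof}

\section{Smoothness of the law of $V$}\label{sec4}

We keep the setting of Section \ref{sec3}. In view of Lemma \ref{expo}, we assume that $f$ is strictly decreasing. By Lemma \ref{monotone}, $g=f$ on $(0,M)$ and $\mu$ charges every open subinterval of $(0,M)$. The continuous function $f(x)-f(x+y)$ has range $(0,\infty)$, so $\rho$ is carried by $(0,\infty)$ and charges all of its open subintervals. Put
\[
m=C\e^{\eta f}\mu,\qquad n=\nu,\qquad r(\dd v)=\e^{\eta v}\rho(\dd v).
\]
Replacing $\Phi(u,s)$ by $C\e^{\eta u}\Phi(u,s)$ in \eqref{basic} and using \eqref{lr}, we get
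\begin{equation}\label{reduced}
\iint_{x+y<M}\Phi\bigl(f(x),x+y\bigr)\,m(\dd x)n(\dd y)=\iint\Phi\bigl(f(s)+v,s\bigr)\,r(\dd v)n(\dd s).
\end{equation}
The same measure $n$ occurs on both sides, so this identity can be iterated. The next lemma is stated for general data because it will be used twice.

\begin{lemma}\label{exchange}
Let $f$ be continuous and strictly decreasing on $(0,M)$, with $f(0_+)=\infty$. Let $m,n$ be locally finite measures on $(0,M)$, where $n$ charges every open subinterval, and let $r$ be a measure on $(0,\infty)$ which is finite on bounded sets. Assume \eqref{reduced} for all Borel $\Phi\geq0$. For $0<s<M$, define
\[
f_s(v)=f\bigl(s-f^{-1}(f(s)+v)\bigr)-f(s),\qquad v>0.
\]
Then $f_s$ is a decreasing involution of $(0,\infty)$, and for all $\varphi,\psi\in C_c((0,\infty))$,
\begin{equation}\label{sym}
\iint\varphi(v)\psi\bigl(w+f_s(v)\bigr)\,r(\dd v)r(\dd w)=\iint\psi(v)\varphi\bigl(w+f_s(v)\bigr)\,r(\dd v)r(\dd w).
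\end{equation}
Equivalently, \eqref{reduced} holds with $(M,f,m,n,r)$ replaced by $(\infty,f_s,\tilde r,r,r)$, where $\tilde r$ is the image of $r$ under $f_s$.
\end{lemma}

\begin{proof}
For $0<x<s$, the function $f_s$ sends $f(x)-f(s)$ to $f(s-x)-f(s)$. This proves the first assertion.

Let $\varphi,\psi\ge0$, and let $\chi\in C_c((0,M))$ be non-negative. Writing $s=x_1+x_2+y$, consider
\[
\iiint_{s<M}\chi(s)\,\varphi\bigl(f(x_1)-f(s)\bigr)\,\psi\bigl(f(x_2)-f(s)\bigr)\,m(\dd x_1)m(\dd x_2)n(\dd y).
\]
This expression is symmetric in $\varphi$ and $\psi$. For fixed $x_1$, apply \eqref{reduced} to the variables $(x_2,y)$. With $s=x_1+y_1$, we obtain
\[
\iiint_{s<M}\chi(s)\,\varphi\bigl(f(x_1)-f(s)\bigr)\,\psi\bigl(w+f(y_1)-f(s)\bigr)\,m(\dd x_1)n(\dd y_1)r(\dd w).
\]
Here $f(y_1)-f(s)=f_s(f(x_1)-f(s))$. For fixed $w$, apply \eqref{reduced} to $(x_1,y_1)$. We obtain
\[
\int\chi(s)\Bigl[\iint\varphi(v)\psi\bigl(w+f_s(v)\bigr)\,r(\dd v)r(\dd w)\Bigr]n(\dd s).
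\]
By dominated convergence, the bracket is finite and continuous in $s$. Since $\chi$ is arbitrary and $n$ charges every open subinterval, the bracket is symmetric in $\varphi,\psi$ for every $s$. This is \eqref{sym}.

For the new data, \eqref{sym} is \eqref{reduced} with $\Phi=\varphi\otimes\psi$. Such products determine a locally finite measure on $(0,\infty)^2$, which gives the last assertion.
\end{proof}

Fix $s_*\in(0,M)$ and put $F=f_{s_*}$. Lemma \ref{exchange} applies again to $(\infty,F,\tilde r,r,r)$. So \eqref{sym} also holds with $f_s$ replaced by any of the decreasing functions
\[
F_t(v)=F\bigl(t-F(F(t)+v)\bigr)-F(t),\qquad t>0.
\]
For $t>F(v)$ we have $0<F_t(v)\le F(t-F(v))$. Hence $F_t\to0$ as $t\to\infty$, uniformly on compact subsets of $(0,\infty)$. This lets us linearize \eqref{sym} without knowing anything about the regularity of $F$.

\begin{lemma}\label{concave}
We have $r(\dd v)=\e^{B(v)}\dd v$, where one of the functions $B$ and $-B$ is concave and non-decreasing on $(0,\infty)$.
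\end{lemma}

\begin{proof}
Let $\varphi,\psi\in C_c^\infty((0,\infty))$ be non-negative and non-zero. As $a\downarrow0$,
\[
\int\varphi(w+a)\,r(\dd w)=r(\varphi)+a\bigl(r(\varphi')+o(1)\bigr),
\]
and likewise for $\psi$. Write \eqref{sym} for $F_t$ and subtract $r(\varphi)r(\psi)$ from both sides. As $t\to\infty$, we get
\[
\bigl(r(\psi')+o(1)\bigr)\,r(\varphi F_t)=\bigl(r(\varphi')+o(1)\bigr)\,r(\psi F_t).
\]
Suppose that $\supp\psi$ lies to the left of $\supp\varphi$. Since $F_t$ is positive and decreasing,
\[
q_t:=\frac{r(\varphi F_t)/r(\varphi)}{r(\psi F_t)/r(\psi)}\in(0,1].
\]
Taking a limit point of $q_t$, we conclude that
\begin{equation}\label{compare}
\frac{r(\varphi')}{r(\varphi)}=q\,\frac{r(\psi')}{r(\psi)}\qquad\text{for some }q=q(\varphi,\psi)\in[0,1].
\end{equation}

Given $\varepsilon>0$, fix $\psi$ supported in $(0,\varepsilon)$. By \eqref{compare}, there is $c_\varepsilon$ such that $|r(\varphi')|\le c_\varepsilon r(\varphi)$ for all non-negative test functions $\varphi$ on $(\varepsilon,\infty)$. If $r'$ denotes the distributional derivative of $r$, this says that $c_\varepsilon r\pm r'$ are positive distributions, hence measures, on $(\varepsilon,\infty)$. Therefore $r'=Hr$ with $H$ locally bounded on $(0,\infty)$.

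Since $r'$ is a measure, $r$ has a locally bounded density. The equation $r'=Hr$ then shows that this density can be taken locally Lipschitz. It is a non-zero solution of a linear differential equation, so it equals $\e^B$, with $B$ locally Lipschitz and $B'=H$ almost everywhere.

Now $-r(\varphi')/r(\varphi)=r(\varphi H)/r(\varphi)$. Let $\psi$ and $\varphi$ concentrate at Lebesgue points $v<w$ of $H$. By \eqref{compare}, $H(w)$ lies between $0$ and $H(v)$. So, outside a null set, $H$ does not change sign and $|H|$ is non-increasing.
\end{proof}

\begin{lemma}\label{smoothB}
If $B$ is not constant, then $B$ is of class $C^\infty$, and $B'$ is strictly monotone and never zero.
\end{lemma}

\begin{proof}
The conditions $w>F(v)$ and $v>F(w)$ are equivalent. On this open set, the two measures in \eqref{sym}, for $f_s=F$, have continuous densities. Equating them gives
\begin{equation}\label{eqB}
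B(w)-B\bigl(w-F(v)\bigr)=B(v)-B\bigl(v-F(w)\bigr),\qquad w>F(v).
\end{equation}
This equation is linear in $B$, so we may suppose that $B$ is concave and non-decreasing. Let $H$ be its left derivative. Put $v=F(a)$ in \eqref{eqB} and let $w\to\infty$. Since $F(w)\downarrow0$,
\begin{equation}\label{haan}
\lim_{w\to\infty}\frac{B(w)-B(w-a)}{F(w)}=H\bigl(F(a)\bigr)=:\Lambda(a),\qquad a>0.
\end{equation}
If $H$ vanished at one point, $B$ would be constant near $+\infty$. Then \eqref{haan} would give $H\equiv0$, which is excluded. So $H$ and $\Lambda$ are positive.

For $a,a'>0$, \eqref{haan} gives
\[
\Lambda(a+a')-\Lambda(a)=\lim_{w\to\infty}\frac{B(w-a)-B(w-a-a')}{F(w-a)}\cdot\frac{F(w-a)}{F(w)}.
\]
The first factor tends to $\Lambda(a')>0$, so $F(w-a)/F(w)$ has a finite limit, which is at least $1$. The logarithm of this limit is non-negative and additive in $a$. Hence the limit is $\e^{\kappa a}$ for some $\kappa\ge0$, and
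\[
\Lambda(a+a')=\Lambda(a)+\e^{\kappa a}\Lambda(a').
\]
If $\kappa=0$, then $\Lambda$ is positive and additive, so $\Lambda(a)\propto a$. If $\kappa>0$, exchanging $a$ and $a'$ gives $\Lambda(a)\propto\e^{\kappa a}-1$. In both cases $\Lambda$ is smooth and strictly increasing.

Thus $H=\Lambda\circ F$ is continuous and strictly decreasing, and $B$ is of class $C^1$ with $B'>0$. Suppose that $B$ is of class $C^j$, $j\ge1$. For each fixed $v$, \eqref{eqB} gives
\[
F(w)=v-B^{-1}\Bigl(B(v)-B(w)+B\bigl(w-F(v)\bigr)\Bigr),\qquad w>F(v).
\]
Since $F(v)$ can be arbitrarily small, $F$ is of class $C^j$ on $(0,\infty)$. Then so is $B'=\Lambda\circ F$. The lemma follows by induction.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec5}

\subsection{Sufficiency and the laws of $S$ and $V$}

Suppose that $g=f$ on the support of $\mu$ and that (E) holds. The image under $f$ of the restriction of $|\dd f|$ to $(0,s)$ is Lebesgue measure on $(f(s),\infty)$. Hence, for Borel $\Phi\ge0$,
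\begin{align*}
E\bigl[\Phi(V,S);\,S<M\bigr]&\propto\int_0^M\e^{-\theta s}\int_{(0,s)}\Phi\bigl(f(x)-f(s),s\bigr)\,\e^{-\eta f(x)}\,|\dd f|(\dd x)\,\dd s\\
&=\int_0^M\!\!\int_0^\infty\Phi(v,s)\,\e^{-\theta s-\eta f(s)}\,\e^{-\eta v}\,\dd v\,\dd s.
\end{align*}
In case (P), the first integrand has the extra factor $(\sigma(s-x)/\omega(x))^{b-1}$. From \eqref{deff} and the addition formula $\sigma(s-x)=\sigma'(x)\sigma(s)-\sigma(x)\sigma'(s)$, we get
\begin{equation}\label{key}
\frac{\sigma(s-x)}{\omega(x)}=\sigma(s)\,\ell_\beta\bigl(f(x)-f(s)\bigr),\qquad0<x<s<M.
\end{equation}
So the extra factor is $\sigma(s)^{b-1}\ell_\beta(v)^{b-1}$. In both cases the conditional law of $(V,S)$ has a product density. This proves the sufficiency in part (1), and also part (2).

\subsection{Necessity}

Let $(f,g)$ be a continuous LWMY pair, normalized as in Section \ref{sec3}. If $f$ is not strictly decreasing, Lemma \ref{expo} gives the conclusion. Otherwise $g=f$ and Section \ref{sec4} applies. If $B$ is constant, then $\rho$ is exponential with rate $\eta$. In that case $R$ is constant on $(0,\infty)$, and Lemma \ref{expo} again gives the conclusion.

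We therefore assume that $f$ is strictly decreasing and $B$ is not constant, and we prove (P).

\begin{lemma}\label{fe}
We have $\nu(\dd y)=\e^{A(y)}\dd y$ and $m=\e^{Q}|\dd f|$, where $A$, $Q$ and $f$ are of class $C^\infty$ on $(0,M)$ and
\begin{equation}\label{eqA}
A(s-x)-A(s)+Q(x)=B\bigl(f(x)-f(s)\bigr),\qquad0<x<s<M.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x_0\in(0,M)$ and $\chi\in C_c((x_0,M))$. On the right-hand side of \eqref{reduced}, substitute $v=f(x)-f(s)$. We obtain the following identity between measures on $(0,x_0)$:
\[
\Bigl[\int\chi(x+y)\,\nu(\dd y)\Bigr]m(\dd x)=\Bigl[\int\chi(s)\,\e^{B(f(x)-f(s))}\,\nu(\dd s)\Bigr]|\dd f|(\dd x).
\]
Both brackets are continuous in $x$, and they are positive when $\chi$ is non-negative and non-zero. Recall that $x_0$ is arbitrary and that $|\dd f|$ charges every open subinterval. It follows that $m=\e^Q|\dd f|$ with $Q$ continuous, and that for every $x\in(0,M)$,
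\begin{equation}\label{shift}
(\delta_x*\nu)(\dd s)=\e^{B(f(x)-f(s))-Q(x)}\,\nu(\dd s)\qquad\text{on }(x,M).
\end{equation}
Integrate \eqref{shift} in $x$ against a smooth probability density $j$ with compact support in $(0,x_0)$. On $(x_0,M)$, the left-hand side has the positive continuous density $j*\nu$, and the right-hand side is $\nu$ times a positive continuous function. Hence $\nu=\e^A\dd y$ with $A$ continuous, and \eqref{shift} becomes \eqref{eqA}.

Take two such densities $j_1,j_2$, with $\supp j_1$ to the left of $\supp j_2$, and put
\[
\Theta(z)=\int(j_1-j_2)(x)\,B\bigl(f(x)-z\bigr)\,\dd x,\qquad z<f(x_0).
\]
By Lemma \ref{smoothB}, $\Theta$ is smooth. Its derivative never vanishes, because $B'(f(x)-z)$ is strictly monotone in $x$. Integrating \eqref{eqA} against $j_1-j_2$ shows that, on $(x_0,M)$, the function $\Theta\circ f$ differs by a constant from the smooth function $(j_1-j_2)*A$. So $f$ is smooth. Integrating \eqref{eqA} against $j_1$ now shows that $A$ is smooth, and then \eqref{eqA} shows that $Q$ is smooth.
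\end{proof}

Differentiate \eqref{eqA} in $x$ and in $s$. With $y=s-x$ and $v=f(x)-f(s)$,
\begin{equation}\label{deriv}
Q'(x)-A'(y)=B'(v)f'(x),\qquad A'(s)-A'(y)=B'(v)f'(s).
\end{equation}
The function $B'$ never vanishes and $f$ is strictly decreasing. So the second equation shows that
\begin{equation}\label{nonconst}
A'\text{ is not constant on any interval }(0,\varepsilon).
\end{equation}
If $f'(s)$ were zero for some $s$, the same equation would make $A'$ constant on $(0,s)$. Thus $D:=-1/f'$ is smooth and positive. It is not constant, since $f(0_+)=\infty$. Put $p=DA'$ and $q=DQ'$. Eliminating $B'(v)$ from \eqref{deriv} gives
\begin{equation}\label{eqD}
A'(y)\bigl[D(x+y)-D(x)\bigr]=p(x+y)-q(x),\qquad x,y>0,\quad x+y<M.
\end{equation}

Choose $x_1$ with $D'(x_1)\ne0$. Equation \eqref{eqD} at $x=x_1$ shows that $yA'(y)$ extends smoothly to $y=0$. Write
\[
yA'(y)=a-\theta y+a_2y^2+O(y^3).
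\]
For arbitrary $x$, comparing the terms of order $0$, $1$ and $2$ in $y$ in \eqref{eqD} yields
\begin{equation}\label{orders}
aD'=p-q,\qquad \frac a2D''-\theta D'=p',\qquad \frac a6D'''-\frac\theta2D''+a_2D'=\frac12p''.
\end{equation}
The first two relations turn \eqref{eqD} into
\begin{equation}\label{eqD2}
\bigl(A'(y)+\theta\bigr)\bigl[D(x+y)-D(x)\bigr]=\frac a2\bigl[D'(x+y)+D'(x)\bigr].
\end{equation}
If $a=0$, taking $x=x_1$ and $y$ small contradicts \eqref{nonconst}. So $a\neq0$, and the last two relations in \eqref{orders} give
\begin{equation}\label{ode}
D'''=4kD',\qquad k:=3a_2/a.
\end{equation}

In particular, $D$ extends to an entire function. As $f(0_+)=\infty$, we must have $D(0)=0$. The solutions of \eqref{ode} which vanish at $0$ are the linear combinations of $\sigma\sigma'$ and $\sigma^2$. Hence $D=\sigma\omega$ with $\omega=\beta\sigma'+\gamma\sigma$. Since $D>0$ on $(0,M)$ and $\sigma>0$ near $0$, both $\sigma$ and $\omega$ are positive on $(0,M)$, and $\beta=\omega(0)\ge0$. So $(k,\beta,\gamma)$ is admissible and $f-f_{k,\beta,\gamma}$ is constant.

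It remains to find the laws. With $z=x+y/2$, equation \eqref{ode} implies
\[
D'(x+y)+D'(x)=2D'(z)\sigma'(y),\qquad D(x+y)-D(x)=D'(z)\sigma(y).
\]
The zeros of $D'$ are isolated, so \eqref{eqD2} gives $A'=a\sigma'/\sigma-\theta$ on $(0,M)$. With $b=a+1\neq1$, this says that
\[
\nu(\dd y)\propto\sigma(y)^{b-1}\e^{-\theta y}\,\dd y,
\]
and $b>0$ because $\nu$ is finite. Inserting this into \eqref{eqA} and using \eqref{key}, we find
\[
Q(x)+\theta x+(b-1)\log\omega(x)=B(v)-(b-1)\log\ell_\beta(v),\qquad0<v<f(x)-f(M_-).
\]
Any two values of $x$ admit a common value of $v$, so the left-hand side is constant. Therefore
\[
\mu=C^{-1}\e^{-\eta f+Q}\,|\dd f|\propto\frac{\e^{-\theta x-\eta f(x)}}{\sigma(x)\,\omega(x)^b}\,\dd x.
\]
This is (P), and the proof of Theorem \ref{main} is complete.\qed

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{borel}]
Let $\Gamma$ and $\Gamma'$ be independent standard exponential variables. Given $(\Gamma,\Gamma')$, let $N_n,N_n'$, $n\ge1$, be independent Poisson variables with respective means $\Gamma$ and $\Gamma'$. Then
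\[
X=\sum_{n\ge1}\frac{N_n}{n!},\qquad Y=\sum_{n\ge1}\frac{N_n'}{n!}
\]
are independent, and they are almost surely positive and finite.

Let $c_n(x)=\lfloor n!\,x\rfloor-n\lfloor(n-1)!\,x\rfloor$. Suppose that $x=\sum u_n/n!$, where the $u_n$ are non-negative integers and $u_n=o(n)$. For large $n$,
\[
n!\sum_{j>n}\frac{u_j}{j!}<n!\sum_{j>n}\frac{j-1}{j!}=1,
\]
and so $c_n(x)=u_n$ for large $n$. By the strong law of large numbers, this applies almost surely to $X$, $Y$ and $S$.

Define $\zeta(x)=\lim n^{-1}\sum_{j\le n}c_j(x)$ if this limit exists in $(0,\infty)$, and $\zeta(x)=1$ otherwise. Almost surely, $\zeta(X)=\Gamma$ and $\zeta(S)=\Gamma+\Gamma'$. For the Borel function $f=-\log\zeta$ we thus have
\[
V=f(X)-f(S)=\log\frac{\Gamma+\Gamma'}{\Gamma}.
\]
This variable is non-constant and independent of $\Gamma+\Gamma'$. Given $(\Gamma,\Gamma')$, the sums $N_n+N_n'$ are independent Poisson variables with mean $\Gamma+\Gamma'$. So the conditional law of $S$ depends only on $\Gamma+\Gamma'$, and $V$ is independent of $S$.

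Finally, $c_n(Y)/n\to0$ almost surely. Under Lebesgue measure on an interval $(i,i+1)$, with $i$ an integer, the digits $c_n$ are independent and uniform on $\{0,\dots,n-1\}$. Hence $\{x:c_n(x)/n\to0\}$ is a Lebesgue null set, and the law of $Y$ is singular.
\end{proof}

\end{document}
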